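# How close can an *a priori* tour come to the ex post optimum?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solution to a stochastic optimization problem is often judged against the ex post optimum, the expected cost of the best solution chosen after the input is known. The worst-case ratio between the best solution fixed in advance and this benchmark is the *adaptivity gap*. No guarantee proved against the benchmark can be smaller than this gap.

Shmoys and Talwar used this benchmark for the *a priori* traveling salesman problem with symmetric metric distances and independently active points. Their argument shows that the adaptivity gap is at most 3. They suggested that a stronger benchmark might lead to better approximation guarantees.

We prove that in this model the gap is greater than 2.58, even for shortest-path metrics of unweighted graphs with one common activation probability. Any guarantee of 2.58 or better therefore requires a stronger benchmark. The example is a regular graph of large girth whose neighborhoods cover the vertices almost as wastefully as random sets. We also prove that the gap is at most $3-10^{-25}$, so the known upper bound is not tight.

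## 1 Introduction

A plan made in advance can be poor for two reasons: good plans may be hard to compute, or there may be no single plan that suits most outcomes. When an algorithm is compared with a planner who knows the outcome, its guarantee includes both losses. This paper measures the second loss for a basic routing problem.

In the *a priori traveling salesman problem* (TSP), we are given a finite metric space $N$ and a probability $p_j$ for each point $j$. A random active set $A$ contains each $j$ independently with probability $p_j$. We choose a *master tour* through $N$ before seeing $A$, and then visit $A$ in the order of that tour. Let $OPT$ be the least expected length achievable in this way. Let $POST$, the ex post optimum, be the expected length of a shortest tour through $A$. The *adaptivity gap* is the supremum of $OPT/POST$ over inputs with $POST>0$. The problem and its comparison with re-optimization go back to Jaillet [1] and to Bertsimas, Jaillet, and Odoni [2].

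Shmoys and Talwar [3] gave a randomized 4-approximation algorithm and a deterministic 8-approximation algorithm. A constant guarantee was found independently by Garg, Gupta, Leonardi, and Sankowski [4]. Shmoys and Talwar point out that their guarantees hold against $POST$, and suggest that a better lower bound on $OPT$ might improve them. If an optimal tour of their sample replaces the doubled spanning tree, their argument gives $OPT\le 3\,POST$. This is the bound recorded by Christalla, Puhlmann, and Traub [5], who show that the gap is polynomially large for asymmetric distances. For symmetric distances, we know of no better published upper bound and no published lower bound on the gap.

We show that the gap is greater than $2.58$ and at most $3-10^{-25}$. The lower bound is the main result. It applies to every master tour, and hence to every algorithm, whatever its running time or use of randomness. The upper bound is an existence statement, whose purpose is to rule out 3 as the answer.

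The closest earlier bounds are due to Blauth, Neuwohner, Puhlmann, and Vygen [6], who obtained guarantees of 3.1 (randomized) and 5.9 (deterministic) by comparing directly with $OPT$. They also studied *master route solutions*, which tour a fixed subset and serve every other active point by a round trip. For inputs with an always active depot, they showed that the worst-case ratio of the best such solution to $OPT$ lies between 2.541 and 2.6. That ratio measures the loss from restricting the form of the solution, and gives no lower bound on $OPT/POST$. Our example shows that their bound of 2.6 becomes false if $OPT$ is replaced by $POST$.

The example is a random $d$-regular graph of very large girth, with each vertex active with probability $4.25/d$. The active vertices can be covered by long paths, and a tour chosen ex post pays less than 1.0476 per active point. A master tour does much worse. Each short stretch of it is either very spread out or lies in a tree. We deduce that it can do essentially no better than to group the points into stars, paying 2 per active point and an additional amount for each star. The stars of a random regular graph fit together badly, and this raises the total above 2.703 per active point.

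Several ingredients come from earlier work. Graphs of large girth were used for the universal TSP by Gorodezky, Kleinberg, Shmoys, and Spencer [7] and by Bhalgat, Chakrabarty, and Khanna [8]. Their active sets come from random walks and are far from independent. Our covering estimate is a version of the known fact that random regular graphs have no small dominating sets (see Alon and Wormald [9]). We count the paths using a theorem of Salez [10]. The upper bound combines the argument of [3], the reduced sampling rate of [6], and a greedy choice of centers in the style of Mettu and Plaxton [11].

## 2 Bounds on the adaptivity gap

### 2.1 Preliminaries

Let $c(j,k)$ be the distance between $j$ and $k$, and let $c(j,S)=\min_{k\in S}c(j,k)$. Let $\Pi$ be the distribution of $A$. For a tour $\tau$ of $N$, write $\tau_A$ for its shortcut to $A$. Write $TSP(S)$ and $MST(S)$ for the lengths of a shortest tour and a minimum spanning tree of $S$. A tour of at most one point has length 0, and a tour of two points has twice their distance as its length. Thus
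$$OPT=\min_\tau E[c(\tau_A)],\qquad POST=E[TSP(A)].$$

Given a shortest tour of $S$, we can insert each remaining point after its nearest point of $S$. The triangle inequality then gives the following standard bound.

**Fact 1** *For each nonempty $S\subseteq N$ there is a tour $\tau$ such that, for all $A$,*
$$c(\tau_A)\le TSP(S)+2\sum_{j\in A}c(j,S).$$

For a graph $H$, let $\nu(H)$ be the largest number of edges in a subgraph of maximum degree at most 2. For a parameter $m>0$, define
$$F(x)=m(1+x)e^{-x},\qquad Q(x)=(1+x+x^2/2)e^{-x},$$
$$\Delta(x)=Q(x)+Q(F(x))-1-\frac{F(x)F(F(x))}{2m},\qquad \delta=\max_{0\le x\le m}\Delta(x). \tag{1}$$
The next statement is Theorem 1 of Salez [10], specialized to $b=2$ and Poisson degrees, with the substitution $x=ms$.

**Fact 2** *Let $H_1,H_2,\dots$ be finite graphs of bounded average degree. Suppose that, for each fixed radius, the ball around a uniformly random vertex of $H_i$ converges in distribution to the ball around the root of the Galton–Watson tree with Poisson$(m)$ offspring. Then $\nu(H_i)/|V(H_i)|\to1-\delta$.*

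### 2.2 The example

In Sections 2.2–2.4, $d$ is a large integer and
$$m=17/4,\qquad p=m/d,\qquad \varepsilon=d^{-1/4}.$$
The notation $o(\cdot)$ refers to $d\to\infty$.

**Lemma 3** *For every sufficiently large $d$ there is a connected $d$-regular graph $G$ of girth greater than $4d^3$, on a set $N$ of $n$ vertices, with the following property. For every $X\subseteq N$, the number $z(X)$ of vertices with no neighbor in $X$ satisfies*
$$z(X)\ge n\left(e^{-d|X|/n}-\varepsilon\right). \tag{2}$$

*Proof.* Fix $d$ and let $n$ be even and tend to infinity. Give each vertex $d$ half-edges, and pair all half-edges uniformly at random. We use two standard facts about this model [12]. The probability that the result is simple and has girth greater than $4d^3$ tends to a positive limit. The probability that it is simple and disconnected tends to 0. It therefore suffices to show that (2) holds for all $X$ with probability tending to 1.

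Fix $X$ of size $k$. We may assume $1\le k\le n(\ln d)/d$, since (2) is trivial otherwise. For $v\notin X$, pair the half-edges of $v$ one at a time. At each step there are at least $d(n-2)$ candidates, of which at most $dk$ belong to $X$. Hence, for large $d$ and $n\ge d$,
$$E[z(X)]\ge(n-k)\Big(1-\frac{k}{n-2}\Big)^d\ge n\Big(e^{-dk/n}-O\Big(\frac{\ln^2d}{d}\Big)\Big)\ge n\Big(e^{-dk/n}-\frac\varepsilon2\Big).$$

The value of $z(X)$ is determined by the partners of the $dk\le n\ln d$ half-edges at $X$. Reveal these one at a time. Exchanging partners between two pairs changes $z(X)$ by at most 4, so the associated martingale has differences at most 4. By Azuma's inequality, (2) fails for $X$ with probability at most
$$\exp\Big(-\frac{(\varepsilon n/2)^2}{32\,n\ln d}\Big)=\exp\Big(-\frac{n}{128\sqrt d\,\ln d}\Big).$$
There are at most $(ed/\ln d)^{n(\ln d)/d}\le\exp(n(\ln^2d)/d)$ sets to consider. For large $d$, the union bound tends to 0 as $n\to\infty$. ∎

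Our input is the shortest-path metric of $G$, with $p_j=p$ for every $j$. The expected number of active points is $pn$. Each ball of radius 2 has $d^2+1$ vertices, so $n>d^2$.

### 2.3 The cost of a master tour

Call a nonempty set of points a *star* if its members have a common neighbor in $G$. A star has at most $d$ points, and every singleton is a star. Let
$$f(x)=\min\{1,\;2(1-e^{-x})\},$$
and define the *price* of a star $C$ to be $2p|C|+f(p|C|)$. Informally, the first term pays for round trips from the common neighbor. The second pays for reaching that neighbor, either by always passing through it or by making a detour when it is needed.

For $K\subseteq N$, let $\Phi(K)$ be the least total price of a partition of $K$ into stars. We first show that every master tour costs essentially at least $\Phi(N)$, and then we bound $\Phi(N)$ from below.

The function $f$ is nondecreasing and satisfies $f(x)\le2x$, so a singleton has price at most $4p$. The next inequality handles a point that is both a member of one star and the common neighbor of another.

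**Proposition 4** *If $\sqrt p\le\ln2$, then for every integer $k\ge0$,*
$$2p+f(pk)\le(1+2\sqrt p)\,f(p(k+1)).$$

*Proof.* On $[0,\ln2]$ we have $f(x)\ge2x-x^2$. Put $x=p(k+1)$. If $x\le\sqrt p$, the left side is at most $2x$, and the right side is at least $(1+2\sqrt p)(1-\sqrt p/2)\,2x\ge2x$. If $x>\sqrt p$, then $f(x)\ge f(\sqrt p)\ge\sqrt p$. Thus $2p\le2\sqrt p\,f(x)$, and also $f(pk)\le f(x)$. ∎

**Lemma 5** $\Phi(N)\le(1+2\sqrt p)\,OPT+9\lceil n/d^2\rceil$.

*Proof.* Cut an optimal master tour $\tau$ into $\lceil n/d^2\rceil$ blocks of at most $d^2$ consecutive points. For a block $K$, let $\lambda_K$ be the length of the path that visits $A\cap K$ in the order of the block. Then $c(\tau_A)\ge\sum_K\lambda_K$ and $\Phi(N)\le\sum_K\Phi(K)$. It is enough to prove that
$$\Phi(K)\le(1+2\sqrt p)\,E[\lambda_K]+9. \tag{3}$$

Suppose first that two points of $K$ are more than $d^3$ apart. Both are active with probability $p^2$, so
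$$E[\lambda_K]\ge p^2d^3=mpd^2\ge4p|K|\ge\Phi(K).$$

Now suppose that $K$ has diameter at most $d^3$. Let $I$ be the set of points of $K$ that have an active point of $K$ strictly before them and another strictly after them. The $i$th point has no active point before it with probability $(1-p)^{i-1}$. Summing from both ends of the block gives
$$E[\,|K\setminus I|\,]\le2/p. \tag{4}$$

Condition on the first and last active points of $K$ being two given distinct points $s$ and $t$. This determines $I$, and the points of $I$ remain independently active with probability $p$. Take a breadth-first search tree of $G$ rooted at $s$, and let $T$ be the union of its paths from $s$ to the points of $K$. Every path in $T$ has at most $2d^3$ edges, and so is a shortest path in $G$ by the girth condition. Hence $\lambda_K$ is the length of a walk in $T$ from $s$ to $t$ that visits all of $A\cap K$.

For a vertex $v\ne s$ of $T$, let $n_v$ be the number of points of $I$ in the subtree rooted at $v$. Consider the edge from $v$ to its parent. If $t$ lies in the subtree, the walk crosses this edge at least once. Otherwise it crosses the edge at least twice whenever one of those $n_v$ points is active, which has probability at least $1-e^{-pn_v}$. Therefore
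$$E[\lambda_K\mid s,t]\ge\sum_{v\in T,\;v\ne s}f(pn_v).$$

Let $k_v$ be the number of children of $v$ that lie in $I$. Then $n_v\ge k_v$, and $n_v\ge k_v+1$ if $v\in I$. We apply Proposition 4 at the vertices of $I$ and monotonicity at the others. Since $s\notin I$ and $f(pk_s)\le1$, we obtain
$$(1+2\sqrt p)\,E[\lambda_K\mid s,t]+1\ \ge\ 2p|I|+\sum_{v\in T}f(pk_v).$$
The right side is the price of the partition of $I$ that groups points by their parent. Adding the points of $K\setminus I$ as singletons gives
$$\Phi(K)\le(1+2\sqrt p)\,E[\lambda_K\mid s,t]+1+4p|K\setminus I|.$$
In the remaining event $|A\cap K|\le1$, we have $I=\emptyset$ and $\Phi(K)\le4p|K\setminus I|$. Taking expectations and using (4) proves (3). ∎

**Lemma 6** *We have $\Phi(N)\ge(\alpha-2\varepsilon)\,pn$, where*
$$\alpha=2+\frac1m\int_0^m\frac{f(x)}x\,dx>2.703.$$

*Proof.* Let $C_1,C_2,\dots$ partition $N$ into stars, and put $x_i=p|C_i|$. The total price is $2pn+\sum_if(x_i)$.

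Fix $\theta\in(0,m]$. Suppose that exactly $k$ stars have $x_i>\theta$, and put $\sigma=dk/n$. Choose a common neighbor for each of these stars and apply (2) to the chosen vertices. It follows that at least $n(e^{-\sigma}-\varepsilon)$ points belong to the other stars. Thus
$$\sum_i\min\{x_i,\theta\}\ge\theta k+pn(e^{-\sigma}-\varepsilon)=pn\Big(\frac{\theta\sigma}m+e^{-\sigma}-\varepsilon\Big).$$
The minimum of $\theta\sigma/m+e^{-\sigma}$ over $\sigma$ is $\frac\theta m(1+\ln\frac m\theta)$. Writing this value as an integral gives
$$\sum_i\min\{x_i,\theta\}\ge pn\Big(\frac1m\int_0^m\frac{\min\{x,\theta\}}x\,dx-\varepsilon\Big). \tag{5}$$

Next, for all $x\ge0$,
$$f(x)=\min\{x,\ln2\}+\int_0^{\ln2}2e^{-\theta}\min\{x,\theta\}\,d\theta,$$
because both sides are continuous, vanish at 0, and have the same derivative for $x\ne\ln2$. The weights in this combination total 2. Combining the inequalities (5) with the same weights proves the bound on $\Phi(N)$.

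Finally, with $\beta=\ln2$, the alternating series for $1-e^{-x}$ gives
$$\int_0^m\frac{f(x)}x\,dx\ge2\Big(\beta-\frac{\beta^2}4+\frac{\beta^3}{18}-\frac{\beta^4}{96}\Big)+\ln\frac m\beta>1.178+1.813.$$
Hence $\alpha>2+2.991/4.25>2.703$. ∎

Since $\lceil n/d^2\rceil=o(pn)$, Lemmas 5 and 6 imply
$$OPT\ge(\alpha-o(1))\,pn. \tag{6}$$

### 2.4 The cost of a tour chosen ex post

Once $A$ is known, we cover it by paths of $G$ and link them by steps of length at most 2. Property (2) is useful here as well: it guarantees that almost all of the paths can be linked in this way.

**Lemma 7** *Uniformly over $A\subseteq N$ and $j\in N$,*
$$TSP(A\cup\{j\})\le2|A|-\nu(G[A])+o(pn).$$

*Proof.* Take a subgraph of $G[A]$ attaining $\nu(G[A])$ and delete one edge from each cycle. This partitions $A$ into $h$ paths, some possibly single points. By the girth condition,
$$h\le|A|-\nu(G[A])+n/d^3.$$
The paths have total length $|A|-h$. As long as two different paths have ends at distance at most 2, join them. The total length remains at most $|A|+h$.

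Form $X$ by choosing one end of each remaining path, and put $\sigma=d|X|/n$. No two members of $X$ have a common neighbor, so $z(X)=n(1-\sigma)$ and $\sigma\le1$. By (2),
$$1-\sigma\ge e^{-\sigma}-\varepsilon\ge1-\sigma+\sigma^2/3-\varepsilon.$$
Thus $|X|\le\sqrt{3\varepsilon}\,n/d=o(pn)$.

Let $P$ be a maximal set of vertices at pairwise distance at least 5. Their balls of radius 2 are disjoint, so $|P|\le n/d^2$. Every vertex is within distance 4 of $P$. Since $G$ is connected, it follows that $P$ has a spanning tree whose edges have length at most 9. Attach $j$ and all remaining path ends to this tree. Its length is then at most $9n/d^2+8|X|+4=o(pn)$.

The tree and the paths together form a connected multigraph, all of whose odd-degree vertices lie on the tree. Doubling suitable tree edges makes it Eulerian. Shortcutting an Euler tour gives a tour of $A\cup\{j\}$ of length at most $|A|+h+o(pn)$. ∎

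**Lemma 8** $E[\nu(G[A])]=(1-\delta+o(1))\,pn$.

*Proof.* The probabilities $\Pi(A)$ are rational. Let $H_d$ be a finite disjoint union of copies of the graphs $G[A]$, in which the number of copies of $G[A]$ is proportional to $\Pi(A)$. Then $H_d$ has average degree $m$, and
$$\nu(H_d)/|V(H_d)|=E[\nu(G[A])]/(pn).$$
The ball around a uniformly random vertex of $H_d$ is distributed as the ball in $G[A]$ around a uniformly random vertex conditioned to be active. Up to radius $d^3$, this is a Galton–Watson tree in which the root has Binomial$(d,p)$ children and every other vertex has Binomial$(d-1,p)$ children. Both distributions tend to Poisson$(m)$, so Fact 2 applies. ∎

**Proposition 9** *For $m=17/4$, we have $\delta<0.0476$.*

*Proof.* Put $J=F\circ F$ and $y=F(x)$. Since $F'(x)=-mxe^{-x}$, definition (1) gives
$$\Delta(x)=Q(x)-1+(1+y/2)e^{-y},\qquad\Delta'(x)=\tfrac12xe^{-x}\,(J(x)-x).$$
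As $J(0)>0$ and $J(m)<m$, the maximum of $\Delta$ is attained at a fixed point of $J$.

For $x>0$ we have $J'(x)=m^2xe^{-x}ye^{-y}>0$ and
$$(\ln J')'(x)=\frac1x+\frac1{1+x}-2+mxe^{-x}.$$
This expression is positive on $(0,1]$, because $1/x+mx/e\ge2\sqrt{m/e}>2$. It is strictly decreasing on $[1,\infty)$. Hence $J'$ takes the value 1 at most twice, and $J$ has at most three fixed points.

Direct evaluation gives $J(0.38)=0.3858\ldots$ and $J(0.39)=0.3892\ldots$, so there is a fixed point $a\in(0.38,0.39)$. The other two are $F(a)>3.9$ and the fixed point $x^*$ of $F$, which lies between $0.39$ and $F(a)$. Since $J(x)<x$ on $(a,x^*)$, we have $\Delta(x^*)<\Delta(a)$. By (1), $\Delta(F(a))=\Delta(a)$. Therefore $\delta=\Delta(a)$.

On $[a,0.39]$ we have $a\le J(x)\le x$, so $|\Delta'(x)|\le0.002$. Thus $\delta\le\Delta(0.39)+0.00002$. At $x=0.39$,
$$y=3.999713\ldots,\qquad(1+y/2)e^{-y}<0.054961,\qquad Q(x)<0.992600.$$
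Hence $\delta<0.047561+0.00002<0.0476$. ∎

Lemmas 7 and 8 give
$$POST\le(1+\delta+o(1))\,pn. \tag{7}$$
If one point is made always active, (7) still holds by Lemma 7, and $OPT$ does not decrease. Since $2.703/1.0476>2.58$, comparing (6) with (7) proves our main result.

**Theorem 10.** *There are inputs to the* a priori *TSP with independent activation for which $OPT>2.58\cdot POST$. The distances can be taken to be those of a connected unweighted regular graph, with all activation probabilities equal. The inequality continues to hold when one point is made an always active depot.*

The same inputs give a slightly larger ratio for master route solutions.

**Corollary 11** *For large $d$, with or without the depot, every nonempty $S\subseteq N$ satisfies*
$$TSP(S)+2\sum_jp_j\,c(j,S)>2.61\cdot POST.$$

*Proof.* Put $\sigma=d|S|/n$. We have $TSP(S)\ge|S|-1$ and $\sum_jc(j,S)\ge n+z(S)-2|S|$. By (2), the left side is at least
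$$pn\Big(\frac{(1-4p)\sigma}m+2+2e^{-\sigma}-2\varepsilon\Big)-1\ge\Big(2+\frac{1+\ln2m}m-o(1)\Big)pn.$$
The constant exceeds $2.738>2.61\cdot1.0476$. ∎

Waiving the cost of a master route solution when $|A|\le1$ changes it only by a factor $1-o(1)$ here, so the corollary holds under that convention too.

### 2.5 The gap is less than 3

We now consider an arbitrary input and construct two master tours. The first, which is that of [3], beats the factor 3 unless the ex post tour consists almost entirely of nearest-neighbor distances. In that case we show that a sparse set of centers is cheap to connect, which gives the second tour.

Both $OPT$ and $POST$ are continuous in the probabilities, so we may assume $0<p_j<1$. Give $j$ the weight $w_j=-\ln(1-p_j)\ge p_j$. Let $W$ be the total weight, and let $\mu_j(r)$ be the weight of the closed ball $B(j,r)$.

Independently at each $j$, place a Poisson$(w_j)$ number of *requests*, and let $\mathcal A$ be the multiset of all requests. The set of occupied points has distribution $\Pi$, and extra requests at a point do not change the length of a shortest tour. We repeatedly use the Poisson identity
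$$E\Big[\sum_{a\in\mathcal A}\phi(a,\mathcal A-a)\Big]=\sum_jw_j\,E[\phi(j,\mathcal A)]. \tag{8}$$

Two distinct requests are *$r$-neighbors* if their distance is at most $r$. Whenever $|\mathcal A|\ge2$, fix a shortest tour of $\mathcal A$, and call an edge of it *$r$-long* if its length exceeds $r$. We define two expectations, counting 0 in both when $|\mathcal A|\le1$:

- $i(r)$ is the expected number of requests with no $r$-neighbor;
- $u(r)$ is the expected number of ends of $r$-long edges at requests that do have an $r$-neighbor.

By (8),
$$i(r)=\sum_jw_j\big(e^{-\mu_j(r)}-e^{-W}\big). \tag{9}$$
Counting ends shows that the expected number of $r$-long edges is $i(r)+u(r)/2$. With $D=\int_0^\infty i(r)\,dr$ and $U=\int_0^\infty u(r)\,dr$, we get
$$POST=D+U/2. \tag{10}$$

**Lemma 12** $OPT\le\big(3-\frac W{e^W-1}\big)POST-U$.

*Proof.* Let $q=1-e^{-W}$. Draw $S$ from $\Pi$ conditioned on being nonempty, independently of $\mathcal A$. Then $E[TSP(S)]=POST/q$, and $\sum_jw_jE[c(j,S)]=D/q$ by (9). The tour of Fact 1 costs at most
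$$\mathbb 1(|\mathcal A|\ge2)\Big(TSP(S)+2\sum_{a\in\mathcal A}c(a,S)\Big).$$
By (8), the expectation of this expression is $(q-We^{-W})\,POST/q+2D$. Now apply (10). ∎

For the next three lemmas, set $M=50$ and assume $W\ge M+1$. Let
$$\rho_j=\min\{r\ge0:\mu_j(r)\ge M\},\qquad R=\sum_jw_j\rho_j.$$
At scale $r$, call $j$ *light* if $\rho_j>r$, and *heavy* otherwise. Let $\ell(r)$ be the weight of the light points, so that $R=\int_0^\infty\ell(r)\,dr$. Let
$$b(r)=\sum_{j\text{ light}}w_j\,\mu_j(r).$$
By (8), this is the expected number of ordered pairs of $r$-neighbors whose first member is at a light point.

**Lemma 13** *For all $r$, we have $b(r)\le2e^Mu(r)$. Moreover, $(1-e^{-W})R\le POST+2e^MU$.*

*Proof.* If $|\mathcal A|\ge3$, a request with exactly one $r$-neighbor is an end of an $r$-long edge. Hence
$$u(r)\ge\sum_{j\text{ light}}w_j\,\mu_j(r)e^{-\mu_j(r)}\big(1-e^{-(W-\mu_j(r))}\big)\ge\tfrac12e^{-M}b(r).$$
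Keeping only the light points in (9) and using $e^{-x}\ge1-x$ gives $i(r)\ge(1-e^{-W})\ell(r)-b(r)$. Integrate this over $r$ and use $D\le POST$. ∎

We choose a set $Y$ of centers by scanning the points in nondecreasing order of $\rho_j$. If some existing center is within distance $2\rho_j$ of $j$, let $\pi(j)$ be such a center. Otherwise add $j$ to $Y$ and put $\pi(j)=j$. Then
$$c(j,\pi(j))\le2\rho_j,\qquad\rho_{\pi(j)}\le\rho_j,$$
and distinct centers $y,y'$ satisfy $c(y,y')>2\max\{\rho_y,\rho_{y'}\}$.

In particular, the balls $B(y,\rho_y)$ for $y\in Y$ are disjoint. Every $j\in B(y,\rho_y)$ has $\rho_j\ge\rho_y/2$, since otherwise $\pi(j)$ would be a center different from $y$ within distance $2\rho_y$ of it. Each of these balls has weight at least $M$, so
$$\sum_{y\in Y}\rho_y\le2R/M. \tag{11}$$

**Lemma 14** $MST(Y)\le0.303\,R+35\,e^MU$.

*Proof.* Fix $r>0$. Join two centers if their distance is at most $5r$, and call the resulting components *clusters*. If $\kappa(r)$ is their number, then $MST(Y)=5\int_0^\infty(\kappa(r)-1)\,dr$. At most $|\{y\in Y:\rho_y>r\}|$ clusters contain no heavy center.

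For each other cluster $Z$, choose a heavy center $y_Z\in Z$, and let $H_Z$ be the set of heavy points $j$ with $\pi(j)\in Z$. These sets partition the heavy points. Two heavy points within distance $r$ lie in the same set, because their centers are within distance $5r$. The balls $B(y_Z,r)$ are disjoint and have weight at least $M$, and every heavy point of $B(y_Z,r)$ is in $H_Z$.

Call such a cluster *rich* if $H_Z$ has weight at least 1, and *poor* otherwise. The ball of a poor cluster contains light points of weight more than $M-1$. So there are at most $\ell(r)/(M-1)$ poor clusters.

Suppose that there are at least two rich clusters, and let $Z$ be one of them. Let $\mathcal E_Z$ be the event that some request $a$ in $H_Z$ has an $r$-neighbor and some request lies outside $H_Z$. To estimate its probability, color the requests red or blue by fair coins. This gives two independent Poisson samples with half the original weights.

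- There is no red request in $H_Z$ with probability at most $e^{-1/2}$.
- Given the red requests, a chosen one in $H_Z$ has no blue $r$-neighbor with probability at most $e^{-M/2}$.
- The ball of another rich cluster is disjoint from $H_Z$, and contains no request with probability at most $e^{-M}$.

Hence $\Pr[\mathcal E_Z]\ge1/3$.

When $\mathcal E_Z$ occurs, consider the component of $a$ in the graph of $r$-neighbors. If it leaves $H_Z$, then some request in $H_Z$ has an $r$-neighbor at a light point. This gives a pair counted by $b(r)$ whose second member is in $H_Z$. If the component stays inside $H_Z$, then the tour must leave it by an $r$-long edge. The component has at least two requests, so the end of that edge inside it is counted by $u(r)$.

Different clusters yield different pairs or ends, so there are at most $3(b(r)+u(r))$ rich clusters. By Lemma 13, this is at most $7e^Mu(r)$. Allowing also for the case of at most one rich cluster, we conclude that
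$$\kappa(r)-1\le|\{y\in Y:\rho_y>r\}|+\frac{\ell(r)}{M-1}+7e^Mu(r).$$
Integrating and using (11) gives $MST(Y)\le(10/50+5/49)R+35e^MU$. ∎

**Lemma 15** $OPT\le2.95\,POST+76\,e^MU$.

*Proof.* Form $S$ from $Y$ by adding each point $j$ independently with probability $1-e^{-0.06w_j}\le0.06w_j$. Attach each added point $j$ to $\pi(j)$ in a minimum spanning tree of $Y$, and double the tree. This gives
$$E[TSP(S)]\le2\,MST(Y)+0.24\,R.$$
We always have $c(j,S)\le2\rho_j$, and $c(j,S)>\rho_j$ has probability at most $e^{-0.06M}=e^{-3}<0.05$. Fact 1 and Lemma 14 now give
$$OPT\le2\,MST(Y)+0.24\,R+2.1\,R\le2.946\,R+70\,e^MU.$$
Finally, apply Lemma 13, noting that $2.946/(1-e^{-W})<2.95$. ∎

It remains to combine the two tours. If $W<51$, then $W/(e^W-1)>51e^{-51}>10^{-25}$, and Lemma 12 gives $OPT\le(3-10^{-25})POST$. The same lemma gives this bound if $U\ge10^{-25}POST$. In the remaining case Lemma 15 applies, and since $76e^{50}<4\cdot10^{23}$, it gives $OPT\le2.99\,POST$. This proves the following.

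**Theorem 16.** *Every input to the* a priori *TSP with symmetric metric distances and independent activation satisfies $OPT\le(3-10^{-25})\cdot POST$.*

## 3 Conclusions

Measured against the ex post optimum, the guarantees of Shmoys and Talwar cannot be lowered to 2.58. This limit is unaffected by better sampling, better derandomization, or an exact algorithm for the TSP. It also applies to any relaxation whose value is always at most $POST$. A guarantee of 2.58 or better needs a lower bound on $OPT$ that exploits the requirement that one order serve all active sets.

The exact gap remains open. We have not optimized the constant in Theorem 16, and we expect the true value to be much nearer to 2.58 than to 3. The proof of that theorem uses optimal tours of samples, so it does not give a polynomial-time algorithm with the same guarantee. Our example needs very large degree and girth, and it would be interesting to know how large the gap can be in the Euclidean plane.
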